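# Counting the boxes in global augmented Lagrangian methods for nondegenerate problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Martínez and Prudente proved that an augmented Lagrangian method with αBB subproblem solves certifies ε-global optimality in finite time. We ask how many boxes this takes as ε tends to zero. The problem is fixed and smooth, and α is computed from eigenvalues. The global minimizers are assumed to form a nondegenerate interior manifold of dimension $s$, inside an active manifold of dimension $d\ge1$.

If all the minimizers share a multiplier that lies in the safeguarding box, and one critical value of the penalty parameter is avoided, the method generates $O(\varepsilon^{-s/3})$ boxes, or $O(\log(1/\varepsilon))$ if $s=0$. If there is no such multiplier, it generates $O(\varepsilon^{-\max\{(d+s)/4,\,(d+3s)/6\}})$ boxes, with an extra logarithm if $d=3s$. Under explicit curvature and general position assumptions, no branching rule and no choice of α improves these orders (in the first case, for $s\ge1$ and large penalty parameters). Under assumptions of the same kind and for $s\ge1$, branch-and-bound with separate convex envelopes of the objective and the constraints needs $\Theta(\varepsilon^{-s/2})$ boxes, which lies strictly between the two orders.

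**Key words:** deterministic global optimization, augmented Lagrangians, αBB, cluster problem, complexity.

## 1 Introduction

Deterministic global optimization methods prove optimality by covering the search region with boxes on which a lower bound can be computed. The number of boxes is the usual measure of their work.

Birgin, Floudas and Martínez [5] proposed to place the nonlinear constraints in the Powell–Hestenes–Rockafellar augmented Lagrangian and to minimize this function with the αBB method [1]. Birgin, Martínez and Prudente [7] added computable stopping tests and an adaptive subproblem precision, and proved finite termination. Their theory does not bound the number of boxes, but their experiments raise two questions about it.

The first question is how much the multipliers are worth. Section 5.3 of [7] compares the method with the pure penalty method and finds large differences in both directions. The second is what symmetry costs. In Table 7 of [7], the most expensive feasible instance for the basic algorithm is one of the smallest, two circles in a circular container, and its solutions are not isolated. Behind both lies a more basic question: is anything gained by forming the augmented Lagrangian and convexifying once, instead of convexifying each function of the problem?

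We answer these questions for problems that satisfy linear independence, strict complementarity and a second-order condition along a manifold of interior solutions (Assumptions A1–A3). Let $s$ be the dimension of that manifold, and let $d\ge 1$ be the number of variables minus the number of active constraints, so that $s\le d$. Define

$$\Phi(\varepsilon)=\begin{cases}\varepsilon^{-(d+3s)/6}&\text{if } d<3s,\\ \varepsilon^{-s}\log(2+1/\varepsilon)&\text{if } d=3s,\\ \varepsilon^{-(d+s)/4}&\text{if } d>3s.\end{cases}\tag{1}$$

For $s\ge1$, and with α computed from eigenvalues, we obtain the following counts. Assumptions A4 and A5 are curvature and general position conditions, used only for the lower bounds.

| Method | Further hypotheses | Boxes |
|---|---|---|
| Augmented Lagrangian, with a multiplier common to all solutions in the safeguarding box | A4, large initial penalty parameter | $\Theta(\varepsilon^{-s/3})$ |
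| Separate convex envelopes | A4 | $\Theta(\varepsilon^{-s/2})$ |
| Augmented Lagrangian, with no such multiplier | A5 | $\Theta(\Phi(\varepsilon))$ |

The exponent in $\Phi$ is at least $2s/3$. So the augmented Lagrangian is polynomially better than the envelopes in the first case and polynomially worse in the last. The last row includes the pure penalty method, and it also holds for $s=0$. Thus, under A5, two isolated solutions with different multipliers cost $\Theta(\varepsilon^{-d/4})$ boxes, whereas the count in the first case is logarithmic for $s=0$.

The closest earlier work concerns the cluster problem. Du and Kearfott [9], Neumaier [19] and Wechsung, Schaber and Barton [21] estimated the number of boxes near a minimizer in terms of the convergence order of the bounds. Kannan and Barton [16, 17] extended this analysis to constrained problems. In these works the bounding scheme is fixed, whereas here the function being bounded changes with the outer iteration. Our lower bounds also allow boxes of arbitrary shapes. The volume argument in one of them follows those used for Lipschitz optimization in [3, 15].

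Third-order bounds for unconstrained problems appear in [10, 12]; see also the recent cubic underestimator of [18]. In particular, Dym [10] obtains third order from the observation that the Hessian is almost positive semidefinite on a small box containing an unconstrained minimizer. Our exponent $s/3$ comes from the same observation, which the augmented Lagrangian makes available for constrained problems.

The saddle point theory that we use goes back to Rockafellar [20]. Our argument for bounded penalty parameters adapts that of [2] to nonisolated solutions. Dolgopolik [8] gives an example in which the iterates oscillate between two global solutions while the penalty parameter diverges. The complexity results of [6, 14] concern approximate stationarity, and the global analysis of [4] takes the subproblem solutions as given. We know of no earlier determination of the number of boxes for the methods of [5, 7].

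Section 2 states the algorithm and some basic estimates. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 shows that multiplier functions restore the exponent $s/3$ for $C^4$ data. Section 6 gives examples and Section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $P_X$ is the projection onto $X$, $\mathbf e_i$ is a coordinate vector, and $\operatorname{supp}v=\{j: v_j\ne0\}$. Derivatives are taken with respect to $x$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem and on the fixed parameters of the algorithm. They never depend on the tolerance $\varepsilon$, which is assumed to be small.

## 2 Algorithm

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega,\tag{2}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^3$, and $\Omega$ is a compact box. We write $c=(h,g)$, $\operatorname{viol}(x)=\|(h(x),g(x)_+)\|$ and $\mathcal L(x,y)=f(x)+y^Tc(x)$. The optimal value is $f^*$, the set of global minimizers is $S$, and $\delta(x)$ is the distance from $x$ to $S$.

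**Assumption A1.** The set $S$ is a nonempty compact $C^2$ submanifold of the interior of $\Omega$, without boundary and of dimension $s\ge0$. It need not be connected.

**Assumption A2.** At each $z\in S$ exactly $n-d$ constraints are active, counting the equalities, where $d\ge1$. Their Jacobian $J(z)$ has full row rank. The multiplier $y(z)\in\mathbb R^{m+p}$ is positive on the active inequalities.

**Assumption A3.** For each $z\in S$, the matrix $H(z)=\nabla^2\mathcal L(z,y(z))$ is positive definite on $\ker J(z)\cap(T_zS)^\perp$.

These three assumptions hold throughout the paper. By A2, $y(z)$ is continuous and the active set is constant on each component of $S$.

Fix a small tubular neighborhood $\mathcal N\subset\Omega$ of $S$. For $x\in\mathcal N$, let $\pi(x)$ be the nearest point of $S$, let $A$ be the active set at $\pi(x)$, and let $J(x)=c_A'(x)$. We may assume that on $\mathcal N$ the matrix $J$ has uniformly full rank and $c_i\le-\kappa$ for $i\notin A$. Then

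$$M=\{x\in\mathcal N: c_A(x)=0\}$$

is a $d$-dimensional manifold of feasible points that contains $S$. Taylor's formula for $\mathcal L(\cdot,y(z))$ gives, uniformly for $z\in S$ and $x\in\Omega$,

$$f(x)=f^*-y(z)^Tc(x)+\tfrac12(x-z)^TH(z)(x-z)+O(\|x-z\|^3).\tag{3}$$

The augmented Lagrangian is

$$L_\rho(x,y)=\min\Big\{f(x)+y^T\zeta+\frac\rho2\|\zeta\|^2:\ \zeta_i=c_i(x)\ (i\le m),\ \ \zeta_i\ge c_i(x)\ (i>m)\Big\}.\tag{4}$$

It differs from the function in [7] by the constant $\|y\|^2/(2\rho)$. It is concave and nondecreasing in $\rho$. We write $L(x)$ when $\rho$ and $y$ are understood.

The minimum in (4) is attained at the vector $V(x)$ with $V_i=c_i$ for $i\le m$ and $V_i=\max\{c_i,-y_i/\rho\}$ for $i>m$. Put

$$W(x)=\|V(x)\|\ge\operatorname{viol}(x),\qquad y^+(x)=y+\rho V(x).$$

We can write $L=f+\sum_i\psi_i(c_i)$, where $\psi_i'$ is $\rho$-Lipschitz and $\psi_i'(c_i(x))=y_i^+(x)$. Hence $\nabla L(x)=\nabla\mathcal L(x,y^+(x))$. At a feasible point each $\psi_i(c_i(x))$ is nonpositive, so $L(x)\le f(x)$.

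The multipliers are kept in a compact safeguarding box $Y\subset\mathbb R^m\times\mathbb R^p_+$. The choice $Y=\{0\}$ gives the pure penalty method. We say that there is a *common multiplier* if some $y^*\in Y$ equals $y(z)$ for all $z\in S$.

Let $B=[l,r]\subseteq\Omega$ be a box with center $b$ and diameter $w$. A vector $\alpha\in\mathbb R^n_+$ is *admissible* if

$$U_\alpha(x)=L(x)-\sum_j\alpha_j(x_j-l_j)(r_j-x_j)$$

is convex on $B$. The algorithm takes every $\alpha_j$ equal to

$$\alpha_B=\tfrac12\max\{0,\,K\rho w-\lambda_{\min}(H_B)\},\qquad H_B=\nabla^2\mathcal L(b,y^+(b))+\rho\sum_{i\in E}\nabla c_i(b)\nabla c_i(b)^T.\tag{5}$$

Here $E$ consists of the equalities and of the inequalities with $y_i+\rho c_i(b)>K\rho w$. The constant $K$ is fixed and large, and it bounds the Lipschitz constants of $f$ and $c$.

This choice is admissible for all $y\in Y$ and all $\rho$ not smaller than the initial penalty parameter $\rho_1$. Indeed, $\nabla L$ is Lipschitz. Almost everywhere in $B$, the Hessian $\nabla^2L(x)$ has the form of $H_B$, with $x$ in place of $b$ and a superset of $E$ in place of $E$. Since $y^+$ and its Lipschitz constant are $O(\rho)$, we get $\nabla^2L(x)\succeq H_B-K\rho wI$ if $K$ is large enough.

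We also use a range bound, which plays the role of the interval evaluation of $L$ in [7]:

$$R(B)=f(b)-Kw+\sum_i\min\{\psi_i(t):|t-c_i(b)|\le Kw\}.\tag{6}$$

Let $x_B$ minimize $U_\alpha$ on $B$, and set $\beta(B)=\max\{R(B),U_\alpha(x_B)\}\le\min_BL$.

**Algorithm 2.1**

Let $\varepsilon,\sigma,\rho_1>0$, $\gamma>1$, $0<\tau<1$ and $y^1\in Y$. Initialize $k\leftarrow1$.

**Step 1.** Let $L=L_{\rho_k}(\cdot,y^k)$, and start with the partition $\{\Omega\}$ and no incumbent.

**Step 1.1.** Select a box $B$ of the partition with the least value of $\beta$.

**Step 1.2.** Run a local descent method from the better of $x_B$ and the current incumbent, until a new incumbent $x\in\Omega$ satisfies $\|P_\Omega(x-\nabla L(x))-x\|\le\varepsilon$. Set $G=L(x)-\beta(B)$.

**Step 1.3.** If $\operatorname{viol}(x)\le\varepsilon$ and $f(x)-\beta(B)\le\varepsilon$, stop declaring **Solution found**.

**Step 1.4.** If $G\le\sigma W(x)$, set $x^k=x$, $V^k=V(x)$, $W_k=W(x)$ and go to Step 2. Otherwise, bisect a longest edge of $B$ and go to Step 1.1.

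**Step 2.** If $k=1$ or

$$\|V^k\|_\infty\le\tau\|V^{k-1}\|_\infty,\tag{7}$$

set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Set $y^{k+1}=P_Y(y^k+\rho_kV^k)$ and $k\leftarrow k+1$, and go to Step 1.

This is a concrete version of Algorithm 3.2 of [7], up to equivalent norms and without the optional domain reductions. The computable gap $\gamma_k+\varepsilon_k$ of [7] is our $f(x)-\beta(B)$. The infeasibility test is omitted because it never succeeds on a feasible problem.

Let $N(\varepsilon)$ be the total number of boxes generated over all outer iterations. The work of the local and convex minimizations is not counted. An outer iteration is *completed* if it reaches Step 2.

Define the duality gap $\Delta(y,\rho)=f^*-\min_\Omega L_\rho(\cdot,y)\ge0$. The selected box always satisfies

$$\beta(B)\le f^*-\Delta,\qquad G\le L(x_B)-\beta(B)\le\alpha_Bw^2/4.\tag{8}$$

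The boxes at a given depth of the tree have disjoint interiors, a common diameter $w$, and volume at least $\kappa w^n$. At depth $j$ the diameter is of order $2^{-j/n}$.

The first lemma collects the growth properties of the problem.

**Lemma 2.1.** *There exists $\hat\rho>0$ such that, after shrinking $\mathcal N$,*

$$\mathcal L(x,y(\pi(x)))+\frac{\hat\rho}2\|c_A(x)\|^2\ge f^*+\kappa\delta(x)^2\qquad(x\in\mathcal N).\tag{9}$$

*Moreover,*

$$f(x)+C\operatorname{viol}(x)\ge f^*+\kappa\delta(x)^2+\kappa\|c_A(x)\|\qquad(x\in\Omega),\tag{10}$$

*where the last term is omitted outside $\mathcal N$. Consequently, for $x\in\Omega$, $y\in Y$ and $\rho>0$,*

$$L(x)\ge f^*+\kappa\delta(x)^2-CW(x)+\frac\rho2W(x)^2\ge f^*+\kappa\delta(x)^2-\frac C\rho.\tag{11}$$

*Proof.* By A3 and compactness, $H(z)+\hat\rho J(z)^TJ(z)$ is uniformly positive definite on $(T_zS)^\perp$ for large $\hat\rho$. Since $x-\pi(x)$ is normal to $S$, Taylor's formula gives (9).

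For an active inequality, $y_i(z)c_i=2y_i(z)(c_i)_+-y_i(z)|c_i|$ with $y_i(z)\ge\kappa$. For an equality, $|c_i|\le\operatorname{viol}$. Hence

$$y(\pi(x))^Tc(x)\le C\operatorname{viol}(x)-2\kappa\|c_A(x)\|.$$

Shrinking $\mathcal N$ so that $\hat\rho\|c_A\|/2\le\kappa$, we obtain (10) on $\mathcal N$ from (9). On the compact set $\Omega\setminus\mathcal N$ we have $f>f^*$ wherever $\operatorname{viol}=0$. So $f+C\operatorname{viol}\ge f^*+\kappa$ there for large $C$.

Finally, (11) follows from (10), from $\operatorname{viol}\le W$, and from $L=f+y^TV+\rho W^2/2$. □

The next lemma shows that a wrong multiplier produces a duality gap of order at least $1/\rho$.

**Lemma 2.2.** *Let $z\in S$, $y\in Y$, $\rho\ge\rho_1$ and $e=y-y(z)$. For $x$ in the component of $\mathcal N$ that contains $z$,*

$$L(x)\le f^*+C\|x-z\|^2+e_A^Tc_A(x)+\frac\rho2\|c_A(x)\|^2-\frac\kappa\rho\|e_{A^c}\|^2,\tag{12}$$

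*where $C$ does not depend on $\rho_1$. Moreover, $\Delta(y,\rho)\ge\kappa\|e\|^2/\rho$.*

*Proof.* In (4) take $\zeta_A=c_A(x)$ and $\zeta_i=-\theta y_i/\rho$ for $i\notin A$. This is allowed for a small constant $\theta\in(0,1]$, and (3) then gives (12).

For small $\theta$, the rank condition provides $x$ with $c_A(x)=-\theta e_A/\rho$ and $\|x-z\|\le C\theta\|e_A\|/\rho$. At this point the three middle terms of (12) add up to at most $-\theta\|e_A\|^2/(4\rho)$, if $\theta$ is small enough. □

We now record what the two tests of Step 1 imply.

**Lemma 2.3.** *Write $\Delta_k=\Delta(y^k,\rho_k)$. Whenever a box is bisected at iteration $k$, the incumbent $x$ satisfies*

$$\varepsilon+\Delta_k+W(x)+\delta(x)^2\le CG.\tag{13}$$

*If iteration $k$ is completed, then*

$$\varepsilon+\Delta_k+\delta(x^k)^2\le CW_k\quad\text{and}\quad W_k\le C/\rho_k.\tag{14}$$

*Proof.* In both situations the test of Step 1.3 has failed. Since $\operatorname{viol}\le W$ and $f-L\le CW$, this gives $\varepsilon\le C(W+G)$. By (8), $L(x)\le f^*-\Delta_k+G$. So (11) gives

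$$\Delta_k+\kappa\delta(x)^2+\frac{\rho_k}2W^2\le G+CW.$$

It remains to use $W<G/\sigma$ in the first situation and $G\le\sigma W$ in the second. □

By (8) and (13), each subproblem generates finitely many boxes. By (7) and (14), there are finitely many outer iterations and $\rho_k\le C/\varepsilon$.

## 3 Upper bounds on the number of boxes

We begin with the case of a common multiplier $y^*$. Define the critical penalty parameter

$$\rho^*=\inf\{\rho>0:\Delta(y^*,\rho)=0\}.$$

**Theorem 3.1.** *Assume that A1–A3 hold and that there is a common multiplier. Then $\rho^*$ is finite. If $\rho^*$ is not one of the numbers $\rho_1\gamma^j$, $j\ge0$, then the penalty parameters are bounded independently of $\varepsilon$, and*

$$N(\varepsilon)=O(\varepsilon^{-s/3})\ \text{ if } s\ge1,\qquad N(\varepsilon)=O(\log(1/\varepsilon))\ \text{ if } s=0.$$

*Proof.* The proof has five parts.

*(a) Growth for $\rho>\rho^*$.* For fixed $\rho$, strict complementarity gives $L_\rho(\cdot,y^*)=\mathcal L(\cdot,y^*)+\rho\|c_A\|^2/2$ near $S$. By (9) and monotonicity in $\rho$, the inequality

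$$L_\rho(x,y^*)\ge f^*+\kappa\delta(x)^2\tag{15}$$

holds on a fixed neighborhood of $S$ for all $\rho\ge\hat\rho$. By (11), it holds on all of $\Omega$ for large $\rho$. Thus $\rho^*<\infty$.

Any $\rho>\rho^*$ lies strictly between a parameter with zero duality gap and a parameter for which (15) holds on $\Omega$. By concavity, (15) holds on $\Omega$ for every $\rho>\rho^*$, with $\kappa$ depending on $\rho$.

For such $\rho$ and for $z\in S$, the Hessian $Q(z)=H(z)+\rho J(z)^TJ(z)$ is therefore positive semidefinite, and it is uniformly positive definite on $(T_zS)^\perp$. Hence, near $S$,

$$\|\nabla L_\rho(x,y^*)\|\ge\kappa\delta(x).\tag{16}$$

*(b) An error bound.* We claim that every incumbent $x$ for which $\delta(x)$ and $W(x)$ are small satisfies

$$\|y^+(x)-y^*\|\le C(W(x)+\varepsilon),\tag{17}$$

uniformly in the penalty parameter.

Since $x$ is away from the boundary of $\Omega$, Step 1.2 gives $\|\nabla\mathcal L(x,y^+)\|\le\varepsilon$. For $i\notin A$ we have $|V_i|<|c_i|$, so $y_i^+=0$. The rank condition then gives $\|y^+-y^*\|\le C(\varepsilon+\delta(x))$. Thus $y_i^+>0$ on the active inequalities, and $V_A=c_A$.

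Put $z=\pi(x)$, $\xi=x-z$ and $\eta=(y^+-y^*)_A$. Taylor's formula yields

$$H(z)\xi+J(z)^T\eta=O(\varepsilon+\|\xi\|^2),\qquad J(z)\xi=O(W+\|\xi\|^2).$$

By A2 and A3, the linear map on the left is injective on $(T_zS)^\perp\times\mathbb R^{n-d}$, and by compactness it is uniformly so. Hence $\|\xi\|+\|\eta\|\le C(\varepsilon+W+\|\xi\|^2)$, which proves (17).

*(c) Bounded penalty parameters.* Suppose that iterations $k-1$ and $k$ are completed and that $\rho_{k-1}$ is large. By (14), estimate (17) applies to both iterates, and $\varepsilon\le C\min\{W_{k-1},W_k\}$. Since $y^*\in Y$, the projection in Step 3 does not increase the distance to $y^*$. Therefore

$$\rho_kW_k\le\|y^+(x^k)-y^*\|+\|y^k-y^*\|\le C(W_k+W_{k-1}).$$

So (7) holds once $\rho_{k-1}$ exceeds a constant. Hence $\rho_k$ takes values in a finite set that does not depend on $\varepsilon$, and constants may from now on depend on $\rho_k$.

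*(d) One outer iteration.* Suppose first that $\rho_k<\rho^*$. The continuous function $\Delta(\cdot,\rho_k)$ is positive at $y^*$ by definition, and on the rest of $Y$ by Lemma 2.2. By (8) and (13), only boxes with $w\ge\kappa$ are bisected. So the iteration generates $O(1)$ boxes.

Now let $\rho_k>\rho^*$. Put $\theta_k=W_k$ if the iteration is completed, and $\theta_k=\varepsilon$ otherwise. We claim that at every bisection

$$\|y^k-y^*\|\le CG\quad\text{and}\quad\theta_k\le CG.\tag{18}$$

Both left-hand sides are bounded, so we may assume that $G$ is small. By (13) and (17),

$$\|y^k-y^*\|\le\rho_kW(x)+\|y^+(x)-y^*\|\le CG.$$

Thus $L$ and $L_{\rho_k}(\cdot,y^*)$ differ by $O(G)$ on $\Omega$, and so do their gradients. If the iteration is not completed, the second inequality in (18) is part of (13). If it is completed, then $L(x^k)\le L(x)\le f^*+G$, and (15) shows that $x^k$ is close to $S$. Then (16) and Step 1.2 give $\kappa\delta(x^k)\le\varepsilon+CG\le CG$. Since $V$ is Lipschitz in $(x,y)$ and vanishes on $S\times\{y^*\}$, we get $W_k\le CG$. This proves (18).

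Let $B$ be a bisected box. Since $\alpha_B$ is bounded, (8) and (18) give $\|y^k-y^*\|\le Cw^2$ and $L_{\rho_k}(x_B,y^*)\le f^*+Cw^2$. By (15), $B$ lies within distance $Cw$ of $S$. Comparing volumes, we see that $O(w^{-s})$ boxes are bisected at each depth.

For small $w$ we also have $E=A$ and $H_B=Q(\pi(b))+O(w)$. Since $Q$ is positive semidefinite, $\alpha_B\le Cw$. Then (8) and (18) give $\theta_k\le Cw^3$. For $s\ge1$, summing over the depths gives $O(\theta_k^{-s/3})$ boxes.

For $s=0$ the matrix $Q$ is positive definite, so $\alpha_B=0$ for small $w$. Such a box is not bisected, and the iteration generates $O(1)$ boxes.

*(e) Summation.* Consider the completed iterations that use a given penalty parameter. They are consecutive, and (7) holds at all of them except possibly the first and the last. By (14), $W_k\ge\kappa\varepsilon$. So there are $O(\log(1/\varepsilon))$ of them, and for $s\ge1$ the sum of $W_k^{-s/3}$ over them is $O(\varepsilon^{-s/3})$. Adding the finitely many penalty values and the final iteration completes the proof. □

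Without a common multiplier, the penalty parameter grows as $\varepsilon$ decreases, and the bound on $\alpha_B$ grows with it. The next theorem estimates the effect.

**Theorem 3.2.** *Assume that A1–A3 hold and that there is no common multiplier. Then $N(\varepsilon)=O(\Phi(\varepsilon))$.*

*Proof.* The function $\max_{z\in S}\|y-y(z)\|$ is continuous and positive on $Y$. By Lemma 2.2, $\Delta_k\ge\kappa/\rho_k$. Then (14) gives $\kappa/\rho_k\le W_k\le C/\rho_k$. By (7), each penalty value is used in $O(1)$ iterations. These values form a geometric progression bounded by $C/\varepsilon$. So it suffices to show that an iteration with parameter $\rho$ generates $O(\Phi(1/\rho))$ boxes.

Let $B$ be bisected. Let $\bar V$ be the vector obtained from the formula for $V$ when each $c_i$ is replaced by a minimizer $t_i$ in (6). Then $\|V(b)-\bar V\|\le Cw$ and

$$f^*\ge R(B)=f(b)-Kw+y^T\bar V+\frac\rho2\|\bar V\|^2.$$

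By (10), with the same convention outside $\mathcal N$,

$$\kappa\delta(b)^2+\kappa\|c_A(b)\|+\frac\rho2\|\bar V\|^2\le C(w+\|\bar V\|).\tag{19}$$

It follows that $\|\bar V\|\le C(w+1/\rho)$. Hence $\|y^+(b)\|\le C(1+\rho w)$, and $\alpha_B\le C(1+\rho w)$ by (5). Now (8) and (13) give $\kappa/\rho\le C(w^2+\rho w^3)$, so

$$w\ge\kappa\rho^{-2/3}.\tag{20}$$

In particular, $\rho w\ge\kappa$. Thus $\alpha_B\le C\rho w$, and (19) gives $\delta(b)^2+\|c_A(b)\|\le Cw$. Also, by (8), (11) and (20),

$$\kappa\delta(x_B)^2\le C\rho w^3+C/\rho\le C\rho w^3.$$

Put $t_w=\min\{w,\rho w^3\}^{1/2}$, and note that $t_w\ge\kappa w$. Except for $O(1)$ large boxes, $B$ is contained in

$$\{x\in\mathcal N:\ \delta(x)\le Ct_w,\ \ \|c_A(x)\|\le Cw\}.$$

Using finitely many charts that flatten $S$ and $M$, we see that this set has volume $O(t_w^{d-s}w^{n-d})$. So the number of boxes bisected at a depth with diameter $w$ is

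$$O\big(w^{-(d+s)/2}\big)\ \text{ if } w\ge\rho^{-1/2},\qquad O\big(\rho^{(d-s)/2}w^{(d-3s)/2}\big)\ \text{ if } \kappa\rho^{-2/3}\le w\le\rho^{-1/2}.$$

We sum over the depths.

- If $d>3s$, the sum is dominated by $w\approx\rho^{-1/2}$ and is $O(\rho^{(d+s)/4})$.
- If $d<3s$, it is dominated by $w\approx\rho^{-2/3}$ and is $O(\rho^{(d+3s)/6})$.
- If $d=3s$, the first range contributes $O(\rho^s)$, and the second has $O(\log(2+\rho))$ terms of size $O(\rho^s)$.

In each case the sum is $O(\Phi(1/\rho))$. □

## 4 Lower bounds

The lower bounds concern only the final list of boxes, so they do not depend on how it was found. An *ε-certificate* with parameters $(\rho,y)$ is a finite family of boxes that covers the feasible set and in which each box $B$ satisfies

$$\min_Bf\ge f^*-\varepsilon\qquad\text{or}\qquad\min_BU_\alpha\ge f^*-\varepsilon\ \text{ for some admissible }\alpha.\tag{21}$$

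When Algorithm 2.1 stops, (10) gives $\beta(B)\ge f^*-C\varepsilon$ for every box of the partition. On a box that contains a feasible point, $R(B)\le\min_Bf$. So the final partition contains a $C\varepsilon$-certificate.

The definition allows any branching rule, any admissible $\alpha$, and any interval evaluation that bounds $f$ and the penalty terms separately. It also allows infeasible regions to be removed at no cost. It does not cover the use of relaxed constraints to bound the objective, which is optional in the subproblem solver of [7]. Theorem 4.2 treats the direct form of that approach.

A box can be very thin in some coordinates, so the position of the constraints relative to the axes matters. Call a nonzero $v\in\ker J(z)$ *oblique* if the columns of $J(z)$ indexed by $\operatorname{supp}v$ have rank $n-d$. If all maximal minors of $J(z)$ are nonzero, then every nonzero vector of $\ker J(z)$ is oblique.

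**Assumption A4.** There exists $\bar z\in S$ such that every nonzero $v\in T_{\bar z}S$ is oblique and satisfies $y_i(\bar z)\,v^T\nabla^2c_i(\bar z)v\ne0$ for some $i$.

**Assumption A5.** The following holds at all points $\bar z$ of a dense subset of $S$. The multiplier $y(\bar z)$ is nonzero, and every nonzero $v\in\ker J(\bar z)$ is oblique. For each such $v$ there exist $u\in\ker J(\bar z)$ and $i\in A$ such that $\operatorname{supp}u\subseteq\operatorname{supp}v$ and $u^T\nabla^2c_i(\bar z)u\ne0$. If $i>m$, this number is negative.

For a quadratic equality constraint with a definite Hessian, for instance, one may take $u=v$.

The next lemma shows that a box containing an oblique chord of $M$ also contains points on all sides of $M$.

**Lemma 4.1.** *Let $\bar z\in S$, let $\bar v\in\ker J(\bar z)$ be an oblique unit vector, and let $I=\operatorname{supp}\bar v$. There exists $\theta>0$ with the following property. Suppose that $B=[l,r]$ contains distinct points $q,q'\in M$ close to $\bar z$, and that $v=(q'-q)/\|q'-q\|$ is close to $\bar v$. Let $0<\omega\le\|q'-q\|/2$. Then, for every $a$ with $\|a\|\le\theta\omega$, there is a point $x(a)$ such that*

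$$c_A(x(a))=a,\qquad\|x(a)-q-\omega v\|\le C(\|a\|+\omega\|q'-q\|)\le\omega,\tag{22}$$

$$x_j(a)\pm\omega|v_j|/2\in[l_j,r_j]\quad\text{for all } j.\tag{23}$$

*Moreover, for every $\alpha\in\mathbb R^n_+$,*

$$\min_BU_\alpha\le f(x(0))-\frac{\omega^2}4\sum_j\alpha_jv_j^2.\tag{24}$$

*Proof.* Since $c_A$ vanishes at both ends of the chord, $\|c_A(q+\omega v)\|\le C\omega\|q'-q\|$. Choose $n-d$ independent columns of $J(\bar z)$ with indices in $I$. By the implicit function theorem, we can change these coordinates of $q+\omega v$ to reach $c_A=a$, with a displacement at most $C(\|a\|+\omega\|q'-q\|)$.

If $\theta$ and the neighborhoods are small, the displacement is at most $\omega\min_{j\in I}|v_j|/2$. The $j$-th coordinate of $q+\omega v$ is at distance at least $\omega|v_j|$ from both $l_j$ and $r_j$. This proves (22) and (23). Since $x(0)$ is feasible, $L(x(0))\le f(x(0))$, and (24) follows from (23). □

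As the endpoints tend to $\bar z$, the directions of chords of $S$, or of $M$, accumulate only on the unit sphere of the corresponding tangent space. That sphere is compact. In the proofs below we may therefore assume that $v$ is close to one of finitely many vectors $\bar v$, and use constants common to all of them.

The second lemma bounds admissible vectors from below.

**Lemma 4.2.** *Let $\rho$ be so large that $y_i+\rho c_i<0$ on $\mathcal N$ for all $y\in Y$ and $i\notin A$. Let $x\in\mathcal N$ and $J(x)u=0$, and suppose that $x+tu\in B$ for all small $|t|$. Then every admissible $\alpha$ satisfies*

$$2\sum_j\alpha_ju_j^2\ge-u^T\nabla^2\mathcal L(x,y^+(x))\,u.$$

*Proof.* The terms $\psi_i(c_i)$ with $i\notin A$ are constant near $x$. For $i\in A$ we have $c_i(x+tu)-c_i(x)=O(t^2)$. Since $\psi_i'$ is Lipschitz,

$$L(x+tu)-L(x)=\mathcal L(x+tu,y^+(x))-\mathcal L(x,y^+(x))+O(\rho t^4).$$

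The result follows from the convexity of $t\mapsto U_\alpha(x+tu)$. □

We can now show that the exponent of Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Assume that A1–A4 hold and $s\ge1$. There exists $\bar\rho$, independent of $\rho_1$, such that every ε-certificate with $\rho\ge\bar\rho$ and $y\in Y$ has at least $\kappa\varepsilon^{-s/3}$ boxes.*

*Proof.* Let $B$ contain distinct points $q,q'\in S$ near the point $\bar z$ of A4. Apply Lemma 4.1 with $\omega=\|q'-q\|/2$. We will show that both minima in (21) are at most $f^*-\omega^3$. Each box of a certificate then meets a fixed neighborhood of $\bar z$ in $S$ in a set of diameter at most $2\varepsilon^{1/3}$, which proves the theorem.

Taking $z=q$ and $x=q'$ in (3) gives

$$v^TH(q)v=O(\omega).\tag{25}$$

Hence, by (3) and (22),

$$f(x(a))=f^*-y_A(q)^Ta+O(\omega^3)\qquad\text{if }\|a\|\le\omega^2.\tag{26}$$

By A4, $y(\bar z)\ne0$. Taking $a=\theta\omega\,y_A(q)/\|y_A(q)\|$ and using (3), we get $\min_Bf\le f^*-\kappa\omega$. It remains to estimate $\min_BU_\alpha$. Put $e=y-y(q)$.

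*Case 1: $\|e_A\|\ge3\theta\rho\omega/4$.* Take $a=-\theta\omega e_A/\|e_A\|$. By (12),

$$\min_BU_\alpha\le L(x(a))\le f^*+C\omega^2-\theta^2\rho\omega^2/4.$$

This is at most $f^*-\omega^3$ if $\bar\rho$ is large.

*Case 2: $\|e_A\|<3\theta\rho\omega/4$.* Let $i\in A$ be the index given by A4 for $\bar v$, and let $\chi$ be the sign of $\bar v^T\nabla^2c_i(\bar z)\bar v$. For a constant $\Lambda\le\theta\bar\rho/4$, take

$$a=-(e_A+\chi\Lambda\omega\,\mathbf e_i)/\rho.$$

Then $\|a\|\le\theta\omega$. For small $\omega$, strict complementarity gives $y^+(x(a))=y(q)-\chi\Lambda\omega\,\mathbf e_i$.

Since $J(x(a))v=O(\omega)$, a change of size $O(\omega)$ in the coordinates $I$ turns $v$ into a vector $u\in\ker J(x(a))$. We have $|u_j|\le2|v_j|$ for all $j$, so Lemma 4.2 applies by (23). Together with (25), it gives

$$8\sum_j\alpha_jv_j^2\ge\chi\Lambda\omega\,u^T\nabla^2c_i(x(a))u-C\omega\ge(\kappa\Lambda-C)\omega.$$

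By (24) and (26), $\min_BU_\alpha\le f^*-(\kappa\Lambda-C)\omega^3$, where $\kappa$ and $C$ do not depend on $\Lambda$. We first choose $\Lambda$ with $\kappa\Lambda-C\ge1$, then $\bar\rho$, and finally the neighborhood of $\bar z$. □

For comparison, consider the method that relaxes each function separately. Let $\check\varphi$ denote the convex envelope of $\varphi$ on $B$, and define

$$\beta_{\rm env}(B)=\inf\{\check f(x):\ x\in B,\ \ \check\varphi(x)\le0\ \text{ for all }\varphi\in\{h_i,-h_i,g_j\}\}.$$

This bound dominates every bound obtained from convex underestimators of the individual functions in the original variables.

**Theorem 4.2.** *Assume that A1–A4 hold and $s\ge1$. The least number of boxes with $\beta_{\rm env}(B)\ge f^*-\varepsilon$ that cover the feasible set is $\Theta(\varepsilon^{-s/2})$.*

*Proof.* For the lower bound, take $q,q',\omega$ and $\bar v$ as in the previous proof. It suffices to show that $\beta_{\rm env}(B)\le f^*-\kappa\omega^2$.

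Since $\bar v$ is a limit of chord directions of $S$, (25) gives $\bar v^TH(\bar z)\bar v=0$. By A4, one term of this sum is nonzero, so some term is negative. Thus $\bar v^T\nabla^2\varphi(\bar z)\bar v<0$, where either $\varphi=f$, or $\varphi=\chi c_j$ with $\chi=\operatorname{sign}y_j(\bar z)\ne0$. By (23), there is $\kappa_0\in(0,1]$ such that

$$\check\varphi(x(a))\le\tfrac12\big[\varphi(x(a)+\omega v/2)+\varphi(x(a)-\omega v/2)\big]\le\varphi(x(a))-\kappa_0\omega^2.$$

If $\varphi=f$, take $a=0$. Otherwise, take $a=\chi\kappa_0\omega^2\mathbf e_j$. In both cases $x(a)$ satisfies all the relaxed constraints, and (26) gives $\check f(x(a))\le f^*-\kappa\omega^2$.

For the upper bound, start from $\Omega$ and bisect every box with $\beta_{\rm env}(B)<f^*-\varepsilon$. The envelopes are within $Cw^2$ of the functions. So such a box contains a point with $\operatorname{viol}\le Cw^2$ and $f\le f^*-\varepsilon+Cw^2$. By (10), $\varepsilon+\kappa\delta^2\le Cw^2$ at this point. Hence $w\ge\kappa\sqrt\varepsilon$, and $O(w^{-s})$ boxes are bisected at each depth. □

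The last lower bound matches Theorem 3.2 in all three regimes of (1).

**Theorem 4.3.** *Assume that A1–A3 and A5 hold and that there is no common multiplier. Then every ε-certificate with $\rho\ge\rho_1$ and $y\in Y$ has at least $\kappa\Phi(\varepsilon)$ boxes.*

*Proof.* For each $y\in Y$, some point $\bar z$ of the dense set in A5 has $y(\bar z)\ne y$. By compactness of $Y$, we may take $\bar z$ from a fixed finite set, with $\|y-y(\bar z)\|\ge\kappa$. Choose a small neighborhood $M_0$ of $\bar z$ in $M$ such that Lemma 4.1 applies to all its chords. We may assume that $\|y-y(\pi(q))\|\ge\kappa$ and $\|y(\pi(q))\|\ge\kappa$ for $q\in M_0$.

For $q\in M_0$ put $t=t(q)=\max\{\delta(q),\sqrt\varepsilon\}$, $z=\pi(q)$ and $e=y-y(z)$. Suppose that a box $B$ of the certificate contains $q$ and a point $q'\in M_0$ at distance at least $2\omega$ from $q$, where $\omega\le t$. By (22), $\|x(a)-z\|\le3t$. Using (3) with $a=0$ and with $a=\theta\omega\,y_A(z)/\|y_A(z)\|$, we obtain

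$$f(x(0))\le f^*+Ct^2,\qquad\min_Bf\le f^*+Ct^2-\kappa\omega.\tag{27}$$

We distinguish two cases, separated by a large constant $\Lambda$.

*Case 1: $\rho\le1/(\Lambda\varepsilon)$.* Let $\delta(q)\le\sqrt\varepsilon$ and $\omega=\Lambda\varepsilon$, so that $\rho\omega\le1$. Take $a=-\theta'\omega e_A$, where $\theta'\in(0,1]$ is a constant for which $\|a\|\le\theta\omega$. By (12),

$$\min_BU_\alpha\le L(x(a))\le f^*+C\varepsilon-\tfrac12\theta'\omega\|e_A\|^2-\kappa\omega\|e_{A^c}\|^2\le f^*+(C-\kappa\Lambda)\varepsilon.$$

Fix $\Lambda$ so large that this inequality and (27) contradict (21). Then no such $q'$ exists, so $B\cap M_0$ has $d$-dimensional volume $O(\varepsilon^d)$.

The set $\{q\in M_0:\delta(q)\le\sqrt\varepsilon\}$ has volume at least $\kappa\varepsilon^{(d-s)/2}$. Thus at least $\kappa\varepsilon^{-(d+s)/2}\ge\kappa\Phi(\varepsilon)$ boxes are needed.

*Case 2: $\rho>1/(\Lambda\varepsilon)$.* Let $t\le\varepsilon^{1/4}$ and $\omega=\Lambda'(\varepsilon t^2)^{1/3}$, where $\Lambda'$ is another large constant. Then

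$$\omega\ge\Lambda't^2,\qquad\omega/t\le\Lambda'\varepsilon^{1/6},\qquad\rho\omega\ge(\Lambda'/\Lambda)\,\varepsilon^{-1/3}.\tag{28}$$

Let $\bar u$ and $i$ be given by A5 for $\bar v$, and let $\chi$ be the sign of $\bar u^T\nabla^2c_i(\bar z)\bar u$. Take $a=-\chi\theta\omega\,\mathbf e_i$. By the sign condition in A5, the inequality components of $a$ are nonnegative. So $y^+(x(a))$ equals $y_A+\rho a$ on $A$, and it vanishes elsewhere because $\rho$ is large.

By obliqueness, there is $u\in\ker J(x(a))$ close to $\bar u$ and supported in $I$. Lemma 4.2 and (28) give $\sum_{j\in I}\alpha_j\ge\kappa\rho\omega$ for small $\varepsilon$. By (24) and (27),

$$\min_BU_\alpha\le f^*+Ct^2-\kappa\rho\omega^3\le f^*+(C-\kappa\Lambda'^3/\Lambda)\,t^2.$$

Also, $\min_Bf\le f^*+(C-\kappa\Lambda')t^2$ by (27) and (28). Since $t^2\ge\varepsilon$, these inequalities contradict (21) for large $\Lambda'$.

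Hence $B\cap M_0$ lies within distance $2\omega$ of $q$. By (28), $t$ stays within a factor 2 of $t(q)$ on this set. So the integral of $(\varepsilon t^2)^{-d/3}$ over $B\cap M_0$ is at most $C$, and the number of boxes is at least

$$\kappa\int_{\{q\in M_0:\ t(q)\le\varepsilon^{1/4}\}}\big(\varepsilon\,t(q)^2\big)^{-d/3}\,dq.$$

The region $\delta\le\sqrt\varepsilon$ contributes at least $\kappa\varepsilon^{-(d+3s)/6}$, which settles the case $d<3s$.

If $d\ge3s$, then $d>s$. Each shell $T/2<\delta\le T$ with $2\sqrt\varepsilon\le T\le\varepsilon^{1/4}$ contributes at least $\kappa\varepsilon^{-d/3}T^{d/3-s}$. For $d>3s$, the choice $T=\varepsilon^{1/4}$ gives $\kappa\varepsilon^{-(d+s)/4}$. For $d=3s$, the sum over dyadic shells gives $\kappa\varepsilon^{-s}\log(1/\varepsilon)$. □

Combining these theorems with those of Section 3, we obtain the exact orders.

**Corollary 4.1.** *Assume that A1–A3 hold.*

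1. *If there is a common multiplier, $s\ge1$, A4 holds and $\rho_1>\max\{\rho^*,\bar\rho\}$, then $N(\varepsilon)=\Theta(\varepsilon^{-s/3})$.*
2. *If there is no common multiplier and A5 holds, then $N(\varepsilon)=\Theta(\Phi(\varepsilon))$.*

## 5 Variable multipliers

The loss in Theorem 4.3 is caused by using one multiplier for the whole of $\Omega$. A valid lower bound does not require this. By (4), $F(x)=L_\rho(x,\hat y(x))$ satisfies $F\le f$ at feasible points for any function $\hat y$.

Following Fletcher [11] and Glad and Polak [13], let $\hat y(x)$ minimize

$$\|\nabla\mathcal L(x,y)\|^2+\sum_{i>m}c_i(x)^2y_i^2$$

over $y\in\mathbb R^{m+p}$. By A2, $\hat y$ is well defined near $S$ and equals $y(z)$ on $S$. We apply the α-underestimator to $F$, with $\alpha_B=\frac12\max\{0,K'w-\lambda_{\min}(\nabla^2F(b))\}$, where $K'$ is a Lipschitz constant of $\nabla^2F$.

**Theorem 5.1.** *Assume that A1–A3 hold and that $f$ and $c$ are of class $C^4$. For each sufficiently large fixed $\rho$, there is a neighborhood $\mathcal N'$ of $S$ on which $F$ is $C^3$ and for which the following holds. Repeated bisection divides $\Omega$ into $O(\varepsilon^{-s/3})$ boxes, each of which satisfies one of these conditions:*

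- *$\operatorname{viol}(b)>Kw$;*
- *$f(b)-Kw\ge f^*$;*
- *$B\subset\mathcal N'$, and the α-underestimator of $F$ is at least $f^*-\varepsilon$ on $B$.*

*Proof.* The function $\hat y$ is $C^3$ near $S$, and $\hat y(x)=y(\pi(x))+O(\delta(x))$. For fixed $\rho$, strict complementarity gives, near $S$,

$$F=f+\hat y_A^Tc_A+\frac\rho2\|c_A\|^2-\frac1{2\rho}\|\hat y_{A^c}\|^2.$$

So $F$ is $C^3$ there and equals $f^*$ on $S$. By (9), for large $\rho$,

$$F-f^*\ge\kappa\delta^2-C\delta\|c_A\|+\frac{\rho-\hat\rho}2\|c_A\|^2-\frac C\rho\delta^2\ge\frac\kappa2\delta^2.$$

Fix such a $\rho$ and a small neighborhood $\mathcal N'$ on which these facts hold. Then $\nabla^2F\succeq0$ on $S$, so $\alpha_B\le C(\delta(x)+w)$ for $x\in B\subset\mathcal N'$. The underestimator at $x$ is therefore at least

$$f^*+\kappa\delta(x)^2-C(\delta(x)+w)w^2.$$

If this is smaller than $f^*-\varepsilon$, then $\delta(x)\le Cw$ and $\varepsilon\le Cw^3$. On the other hand, by (10), every sufficiently small box not contained in $\mathcal N'$ satisfies one of the first two conditions. The count now follows as in part (d) of Theorem 3.1, including the case $s=0$. □

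Theorem 5.1 does not need a common multiplier. It bounds the size of a certificate, but it does not give a rule for choosing $\rho$.

## 6 Examples

**Example 1.** Let $n\ge2$ and $0\le s\le n-1$. Let $Z$ be a subspace of dimension $s+1$ that contains a vector with no zero components, and let $P$ be the projector onto $Z^\perp$. For $\xi\in Z$ with $\|\xi\|\le1$, consider

$$\text{Minimize }\ \|Px\|^2+(2+\xi^Tx)(\|x\|^2-1)\quad\text{subject to}\quad\|x\|^2-1=0,\quad x\in[-2,2]^n,$$

with $Y=[-3,3]$. The set $S$ is the unit sphere of $Z$, and $d=n-1$. The multiplier is $y(z)=-(2+\xi^Tz)\ne0$. On $\ker J(z)$ the quadratic form of $H(z)$ is that of $2P$, so A1–A3 hold. The conditions in A4 and A5 hold at every solution with no zero components, and such solutions are dense in $S$.

There is a common multiplier exactly when $\xi=0$, although $\xi$ does not affect the objective on the feasible set.

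For $n=2$ and $s=1$, Algorithm 2.1 generates $\Theta(\varepsilon^{-1/3})$ boxes if $\xi=0$ and $\rho_1$ is large, and $\Theta(\varepsilon^{-2/3})$ boxes if $\xi\ne0$. Separate envelopes need $\Theta(\varepsilon^{-1/2})$ boxes in both cases.

For $s=0$ there are two solutions. The count is $O(\log(1/\varepsilon))$ if $\xi=0$, and $\Theta(\varepsilon^{-(n-1)/4})$ if $\xi\ne0$. The pure penalty method needs $\Theta(\varepsilon^{-(n-1)/4})$ boxes for every $\xi$.

**Example 2.** Place two unit circles as far apart as possible in a circle of radius $1+r$, where $r>1$. This is a Cartesian analogue of a packing instance in [7]. With centers $x_1,x_2\in\mathbb R^2$ and a large box $\Omega$, the problem is

$$\text{Minimize }-\|x_1-x_2\|^2\quad\text{subject to}\quad\|x_1\|^2\le r^2,\quad\|x_2\|^2\le r^2,\quad\|x_1-x_2\|^2\ge4.$$

The solutions are the pairs $(a,-a)$ with $\|a\|=r$, so $s=1$ and $d=2$. They share the multiplier $(2,2,0)$, which we assume lies in $Y$. The Lagrangian is $\|x_1+x_2\|^2$ plus a constant, so A1–A3 hold. Assumption A4 holds at any $a$ with two nonzero components.

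For large $\rho_1$, Algorithm 2.1 generates $\Theta(\varepsilon^{-1/3})$ boxes, whereas separate envelopes need $\Theta(\varepsilon^{-1/2})$.

## 7 Conclusions and future research

For the nondegenerate problems studied here, the order of the work of the global augmented Lagrangian method is determined by the dimensions $s$ and $d$ and by the existence of a common multiplier. When such a multiplier exists, the curvatures of the objective and the constraints cancel along the solution set before any convexification takes place. Relaxing the functions separately loses this cancellation. When it does not exist, Theorem 4.3 shows that, under A5, better branching and better values of α cannot compensate.

The results are asymptotic, and their constants may grow exponentially with $n$. Theorem 3.1 uses the fact that (5) recovers the least eigenvalue near $S$ up to $O(w)$, which Gerschgorin rules do not do in general. Theorem 4.2 says nothing about lifted relaxations in which several functions share auxiliary variables.

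Problems without strict complementarity, and problems with solutions on the boundary of $\Omega$, remain to be studied. It would also be useful to turn Theorem 5.1 into an algorithm with an automatic penalty update and to test it on symmetric packing problems.
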